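\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Err}{Err}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Proof of Linear Convergence\\ for Extrapolation from the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extrapolation from the past is Popov's variant of the extragradient method, which evaluates the operator once per step. Gidel, Berard, Vignoud, Vincent and Lacoste-Julien showed that it solves constrained, $\mu$-strongly monotone, $L$-Lipschitz variational inequalities at the rate $(1-\mu/(4L))^t$. The usual proofs move the gain from strong monotonicity from the extrapolated point to the iterate by a lossy inequality, and must then balance the terms left over. We show that this move is an \emph{identity} once the extrapolated point is rescaled about the solution. The classical one-step estimate then becomes a contraction after a single square is dropped. The shorter proof also gives more: a factor $1/(1+2\eta\mu)$ for every step-size $\eta\le 1/(2L)$, and a bound that is attained when $\mu=L$ and $\eta=1/(2L)$.
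\end{abstract}

\section{Introduction}

The stationary conditions of a smooth game, such as the one played when training a generative adversarial network \citep{goodfellow}, form a variational inequality problem (VIP). On such problems plain gradient steps may spiral away from the solution. The extragradient method \citep{korpelevich} prevents this by looking ahead, at the price of a second gradient per step. \citet{popov} saved that gradient by looking ahead with the previous one.

\citet{gidel} brought Popov's method to adversarial training under the name \emph{extrapolation from the past}. Their main theorem (Thm.~1 there) concerns a $\mu$-strongly monotone, $L$-Lipschitz operator on an arbitrary closed convex set. It says that, with step-size $\eta=\frac1{4L}$, the iterates $\omega_t$ approach the solution $\omega^*$ as
\begin{equation}\label{eq:goal}
\|\omega_t-\omega^*\|^2\le\Big(1-\frac{\mu}{4L}\Big)^t\|\omega_0-\omega^*\|^2,\qquad\forall t\ge0 .
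\end{equation}
Their proof combines three technical lemmas with a potential that remembers two past extrapolated points. A lighter potential is now in use \citep{wei,greenberg}. Even so, the shortest argument we know starts from a classical one-step estimate, relaxes it twice, and then checks that the resulting coefficients fit together.

\paragraph{Contributions.}
We prove \eqref{eq:goal} with one relaxation and no leftover term. The new idea is to rescale the extrapolated point about the solution by the factor $1+\eta\mu$, in the analysis only. We keep the classical one-step estimate, which we derive in full, and pass from it to the contraction in the single line \eqref{eq:line}. The only outside facts used are the two basic properties of a projection.

Because less is discarded, the result is stronger. It allows twice the step-size of \eqref{eq:goal} and replaces the factor $1-\eta\mu$ by $1/(1+2\eta\mu)$, which is optimal to first order in $\eta\mu$. For $\mu=0$ the computation reduces to a known one, and we record that it also yields the stochastic guarantee of \citet[Thm.~4]{gidel}.

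\paragraph{Outline.}
\S\ref{sec:vip} sets up the problem. \S\ref{sec:batch} explains the rescaling and states the main result, \S\ref{sec:sto} treats noisy gradients, and \S\ref{sec:related} reviews earlier analyses. The complete proof of the main result is in \S\ref{app:main}.

\section{Variational inequality problem formulation}\label{sec:vip}

Let $\Omega\subset\R^d$ be nonempty, closed and convex, and let $F:\Omega\to\R^d$. We consider the problem
\begin{equation}\label{eq:vip}\tag{VIP}
\text{find }\omega^*\in\Omega\quad\text{such that}\quad F(\omega^*)^\top(\omega-\omega^*)\ge0,\quad\forall\omega\in\Omega .
\end{equation}
In a game, $F$ stacks the gradients of the players' costs with respect to their own parameters. Norms are Euclidean and $P_\Omega$ is the projection onto $\Omega$. Except in \S\ref{sec:sto}, $F$ is $\mu$-strongly monotone and $L$-Lipschitz with $0<\mu\le L$ (see \S\ref{app:def}). Then \eqref{eq:vip} has exactly one solution $\omega^*$ \citep{facchinei}. The set $\Omega$ may be unbounded, and $F(\omega^*)$ need not vanish.

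\section{Extrapolation from the past (batch setting)}\label{sec:batch}

\subsection{Update rule}

Given $\omega_0,\omega_{-1/2}\in\Omega$, the method computes, for $t\ge0$,
\begin{align}
\text{Extrapolation:}\quad&\omega_{t+1/2}=P_\Omega[\omega_t-\eta F(\omega_{t-1/2})],\label{eq:extra}\\
\text{Update:}\quad&\omega_{t+1}=P_\Omega[\omega_t-\eta F(\omega_{t+1/2})].\label{eq:update}
\end{align}
A bound in terms of $\|\omega_0-\omega^*\|$ alone needs a convention for $\omega_{-1/2}$.\footnote{For $F(\omega)=\omega$ on $\R$, the choice $\omega_0=\omega^*=0$, $\omega_{-1/2}=1$ gives $\omega_1=\eta^2\neq\omega^*$.} We cover both
\begin{equation}\label{eq:init}
\omega_{-1/2}=\omega_0\qquad\text{and}\qquad\omega_{-1/2}=\omega_{1/2}.
\end{equation}
The first is the usual way to start the method. The second makes the first extrapolation implicit, and is the convention in the proof of \citet[\S B.4]{gidel}.

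\subsection{Rescaling}\label{sec:rescaling}

This subsection motivates our potential and is not needed for the proof. Place the origin at $\omega^*$ and write $x_t:=\omega_t$ and $y_t:=\omega_{t+1/2}$. The classical one-step estimate is
\begin{equation}\label{eq:classical}
\|x_{t+1}\|^2+\|y_t-x_{t+1}\|^2+\|y_t-x_t\|^2+2\eta\mu\|y_t\|^2\le\|x_t\|^2+2\eta^2L^2\|y_t-y_{t-1}\|^2 .
\end{equation}
The gain $2\eta\mu\|y_t\|^2$ sits at the extrapolated point, whereas it is wanted at the iterate. The standard continuation uses the two relaxations
\begin{equation}\label{eq:old}
2\|y_t\|^2\ge\|x_t\|^2-2\|y_t-x_t\|^2,\qquad
\|y_t-y_{t-1}\|^2\le2\|y_t-x_t\|^2+2\|x_t-y_{t-1}\|^2 .
\end{equation}
Both are paid for by the term $\|y_t-x_t\|^2$. One must therefore check that its remaining coefficient $1-2\eta\mu-4\eta^2L^2$ is nonnegative, and then compare the coefficient $4\eta^2L^2$ of $\|x_t-y_{t-1}\|^2$ with the target factor $1-\eta\mu$.

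The first relaxation is unnecessary. With $s:=1+\eta\mu$, all vectors $x,y$ satisfy
\begin{equation}\label{eq:identity}
s\big(\|y-x\|^2+\eta\mu\|y\|^2\big)=\|sy-x\|^2+\eta\mu\|x\|^2 .
\end{equation}
The gain thus passes from $y$ to $x$ for free, provided that distances are afterwards measured from $sy$. In \eqref{eq:classical} we can pass one half of it to $x_t$ and the other half to $x_{t+1}$. The error term keeps its form, since $y_t$ and $y_{t-1}$ are rescaled by the same factor. This suggests setting $\rho:=1+2\eta\mu$ and
\begin{equation}\label{eq:V}
z_t:=\omega^*+s\,(\omega_{t+1/2}-\omega^*),\qquad
V_t:=\rho\,\|\omega_t-\omega^*\|^2+\|\omega_t-z_{t-1}\|^2 .
\end{equation}
The point $z_t$ may lie outside $\Omega$. This is harmless, as $F$ is never evaluated there.

\subsection{Linear convergence}

\begin{theorem}[Linear convergence]\label{thm:main}
Let $F$ be $\mu$-strongly monotone and $L$-Lipschitz, and let $0<\eta\le\frac1{2L}$. The iterates \eqref{eq:extra}--\eqref{eq:update} satisfy $V_{t+1}\le V_t/(1+2\eta\mu)$ for all $t\ge0$. Under either convention in \eqref{eq:init},
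\begin{equation}\label{eq:rate}
\|\omega_t-\omega^*\|^2\le\frac{(1+\eta\mu)^2}{(1+2\eta\mu)^{t+1}}\,\|\omega_0-\omega^*\|^2,\qquad\forall t\ge0 ,
\end{equation}
and in particular \eqref{eq:goal} holds for $\eta=\frac1{4L}$.
\end{theorem}

The proof is in \S\ref{app:main}. At $\eta=\frac1{2L}$ the factor is $(1+\mu/L)^{-1}$, so for small $\mu/L$ the guaranteed number of iterations is about a quarter of that given by \eqref{eq:goal}. The following examples, verified in \S\ref{app:examples}, show that the rate leaves little room and that a potential cannot consist of the distance to the solution alone.

\begin{proposition}\label{prop:examples}
Start the method with $\omega_{-1/2}=\omega_0$.
\begin{enumerate}
\item[(i)] For $F(\omega)=L\omega$ on $\R$, $\mu=L$ and $\eta=\frac1{2L}$, the bound \eqref{eq:rate} is an equality for all odd $t$.
\item[(ii)] For $F(\omega)=\mu\omega$ on $\R$, any $L\ge\mu$ and $\eta\le\frac1{2L}$, we have $\omega_t^2\ge(1-\eta\mu)^{2t}\omega_0^2$. Hence no factor below $1-2\eta\mu$ is valid in general.
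\item[(iii)] There is a constrained instance with $\eta=\frac1{4L}$ in which $\omega_1=\omega^*$ but $\omega_2\ne\omega^*$.
\end{enumerate}
\end{proposition}

\section{Extrapolation from the past with stochastic gradients}\label{sec:sto}

Suppose now that $F(\omega_{t+1/2})$ is replaced in \eqref{eq:extra}--\eqref{eq:update} by a sample $d_t:=F(\omega_{t+1/2},\xi_t)$, where $\xi_{-1},\xi_0,\dots$ are i.i.d.\ and $\omega_{-1/2}=\omega_0$.

\begin{assumption}\label{as:sto}
$F$ is monotone and $L$-Lipschitz. For all $\omega\in\Omega$, $\E_\xi F(\omega,\xi)=F(\omega)$ and $\E_\xi\|F(\omega,\xi)-F(\omega)\|^2\le\sigma^2$.
\end{assumption}

As in \citet{gidel}, accuracy is measured by the restricted merit function
\[
\Err_R(\omega):=\max_{u\in\Omega,\ \|u-\omega_0\|\le R}G(\omega,u),\qquad G(\omega,u):=F(u)^\top(\omega-u).
\]
When $F=(\nabla_\theta\LL,-\nabla_\varphi\LL)$ for a convex-concave $\LL$ on $\Omega=\Theta\times\Phi$, one may take instead $G((\theta,\varphi),(\theta',\varphi')):=\LL(\theta,\varphi')-\LL(\theta',\varphi)$. If $\Omega$ has diameter at most $R$, the maximum runs over all of $\Omega$.

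\begin{theorem}\label{thm:sto}
Under Assump.~\ref{as:sto}, for $0<\eta\le\frac1{2\sqrt2L}$ and all $T\ge1$,
\[
\E[\Err_R(\bar\omega_T)]\le\frac{R^2}{\eta T}+\frac92\,\eta\sigma^2,\qquad\text{where}\quad\bar\omega_T:=\frac1T\sum_{t=0}^{T-1}\omega_{t+1/2}.
\]
\end{theorem}

\citet[Thm.~4]{gidel} obtain this bound with $\frac{13}2$ in place of $\frac92$, for $\eta\le\frac1{2\sqrt3L}$. The proof, in \S\ref{app:sto}, is the computation of \S\ref{app:main} with $s=\rho=1$. No rescaling takes place in that case, and we claim no new idea for it.

\section{Related Work}\label{sec:related}

The first step of our proof is classical. The pair of projection inequalities is the one used by \citet{korpelevich} and \citet{popov}, and bounding the cross term by nonexpansiveness is familiar from optimistic online learning \citep{chiang,rakhlin}. Splitting $y_t-y_{t-1}$ at $x_t$ and carrying $\|x_t-y_{t-1}\|^2$ as a memory term goes back to Popov. \citet{hsieh} give a unified treatment of methods with one gradient per step, including ergodic rates for $\eta<\frac1{2L}$ and stochastic results. Our proof of Thm.~\ref{thm:sto} follows this pattern, and \citet{juditsky} proved the corresponding bound for the extragradient method.

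Linear convergence of the extragradient method is due to \citet{tseng}. For the projected method \eqref{eq:extra}--\eqref{eq:update}, the analyses closest to ours, besides that of \citet{gidel}, are the following two. \citet{wei} use $\|x_t\|^2+\frac1{16}\|x_t-y_{t-1}\|^2$ with $\eta\le\frac1{8L}$, and obtain linear rates for saddle point problems under an error bound. \citet[Thm.~3.6]{greenberg} work under a generalized Lipschitz condition and contract $\|x_t\|^2+\|x_t-y_{t-1}\|^2$ by a factor of the form $1-\eta\mu$, under a step-size condition of the form given after \eqref{eq:old}. Their potential is our $V_t$ with $s=\rho=1$. Both papers cover problems that we do not. We have not seen the rescaled potential \eqref{eq:V}, or the bound \eqref{eq:rate} for this method, in earlier work.

Several methods agree with Popov's when there are no constraints, and have linear rates of their own. They include the reflected gradient \citep{malitsky}, forward-reflected-backward \citep{malitskytam} and optimistic gradient methods \citep{daskalakis,mokhtari}. \citet{zhang} improve the unconstrained rate by means of integral quadratic constraints. The factor $(1+\mu/L)^{-1}$ is known for the operator extrapolation method of \citet{kotsalis}; see also \citet{jiang}. That is a different iteration, with one projection per step and an extrapolation weight that depends on $\mu$. Thm.~\ref{thm:main} gives the same factor for Popov's original iteration, which does not use $\mu$.

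\section{Conclusion}

Rescaling the extrapolated point about the solution absorbs strong monotonicity exactly. The contraction for extrapolation from the past then takes no more inequalities than the basic estimate for merely monotone operators, and holds for all $\eta\le\frac1{2L}$. The resulting factor is exact for $\mu=L$, $\eta=\frac1{2L}$, and optimal to first order in $\eta\mu$. We have not determined the exact worst case for other parameters.

\appendix

\section{Definitions}\label{app:def}

\subsection{Projection mapping}

\begin{definition}
For $v\in\R^d$, $P_\Omega[v]$ is the minimizer of $\|\cdot-v\|^2$ over $\Omega$.
\end{definition}
For all $v,v'\in\R^d$ and $w\in\Omega$,
\begin{equation}\label{eq:proj}
(P_\Omega[v]-v)^\top(P_\Omega[v]-w)\le0
\qquad\text{and}\qquad
\|P_\Omega[v]-P_\Omega[v']\|\le\|v-v'\| .
\end{equation}
The first property is the \emph{optimality condition} of the minimization. The second, \emph{nonexpansiveness}, follows by adding the first for $(v,P_\Omega[v'])$ and for $(v',P_\Omega[v])$ and applying Cauchy--Schwarz.

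\subsection{Smoothness and monotonicity}

\begin{definition}
$F$ is $L$-Lipschitz if $\|F(\omega)-F(\omega')\|\le L\|\omega-\omega'\|$ for all $\omega,\omega'\in\Omega$. It is $\mu$-strongly monotone if $(F(\omega)-F(\omega'))^\top(\omega-\omega')\ge\mu\|\omega-\omega'\|^2$ for all $\omega,\omega'\in\Omega$, and monotone if this holds with $\mu=0$.
\end{definition}
These conditions force $\mu\le L$ unless $\Omega$ is a single point, in which case there is nothing to prove.

\section{Proofs for the batch setting}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Translate so that $\omega^*=0$, and recall the notation
\begin{gather*}
x_t=\omega_t,\qquad y_t=\omega_{t+1/2},\qquad s=1+\eta\mu,\qquad\rho=1+2\eta\mu,\\
z_t=sy_t,\qquad V_t=\rho\|x_t\|^2+\|x_t-z_{t-1}\|^2 .
\end{gather*}

\begin{proof}
The optimality conditions \eqref{eq:proj} of the two projections, and strong monotonicity together with \eqref{eq:vip}, give
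\begin{align}
(x_{t+1}-x_t+\eta F(y_t))^\top x_{t+1}&\le0,\label{eq:a}\\
(y_t-x_t+\eta F(y_{t-1}))^\top(y_t-x_{t+1})&\le0,\label{eq:b}\\
\eta\mu\|y_t\|^2-\eta F(y_t)^\top y_t\le-\eta F(0)^\top y_t&\le0.\notag
\end{align}
Add them. Since $\|y_t-x_{t+1}\|\le\eta\|F(y_t)-F(y_{t-1})\|\le\frac12\|y_t-y_{t-1}\|$ by nonexpansiveness and $\eta L\le\frac12$, we get
\begin{equation}\label{eq:sum}
\|x_{t+1}\|^2+s\|y_t\|^2-(x_t+x_{t+1})^\top y_t
\le\eta(F(y_t)-F(y_{t-1}))^\top(y_t-x_{t+1})
\le\tfrac14\|y_t-y_{t-1}\|^2 .
\end{equation}
Multiplied by $2s=1+\rho$, the left-hand side is $(1+\rho)\|x_{t+1}\|^2+2\|z_t\|^2-2(x_t+x_{t+1})^\top z_t$. So \eqref{eq:sum} is exactly the first inequality in
\begin{equation}\label{eq:line}
\boxed{\;V_{t+1}+\|z_t-x_t\|^2-\|x_t\|^2\;\le\;\frac{\|z_t-z_{t-1}\|^2}{1+\rho}\;\le\;\|z_t-x_t\|^2+\frac{\|x_t-z_{t-1}\|^2}{\rho}\;}
\end{equation}
and the second is $\|a+b\|^2\le(1+\rho)(\|a\|^2+\|b\|^2/\rho)$, that is, $\|\rho a-b\|^2\ge0$. Cancelling $\|z_t-x_t\|^2$ leaves $V_{t+1}\le V_t/\rho$.

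It remains to insert the initial value. Write $m:=\eta\mu$, so that $s^2=\rho+m^2\ge\rho$. If $y_{-1}=x_0$, then $V_0=s^2\|x_0\|^2$. If $y_{-1}=y_0$, the middle term of \eqref{eq:line} vanishes at $t=0$, so $V_1\le\|x_0\|^2$. In both cases $V_1\le(s^2/\rho)\|x_0\|^2$, and for $t\ge1$,
\[
\|x_t\|^2\le\frac{V_t}{\rho}\le\frac{s^2}{\rho^{t+1}}\|x_0\|^2\le\Big(\frac{s^2}{\rho^2}\Big)^t\|x_0\|^2 .
\]
This contains \eqref{eq:rate}. For $\eta=\frac1{4L}$ it gives \eqref{eq:goal}, because $m\le\frac14$ and $(1-m)\rho^2-s^2=m(1-m-4m^2)\ge0$. Both bounds are trivial at $t=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\begin{proof}
In all three examples $\omega^*=0$. In (i) and (ii) we may assume $x_0=y_{-1}=1$ by linearity.

(i) Here $y_t=x_t-\frac12y_{t-1}$ and $x_{t+1}=x_t-\frac12y_t$, so $(x_1,y_0)=(\frac34,\frac12)$ and $(x_2,y_1)=\frac12(x_0,y_{-1})$. Hence $x_{2k+1}^2=\frac9{16}4^{-k}=(\frac32)^2/2^{2k+2}$, which is the right-hand side of \eqref{eq:rate}.

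(ii) With $m=\eta\mu\le\frac12$ we have $y_0=1-m$ and $y_{t+1}=(1-2m)y_t+my_{t-1}$, so every $y_t$ is nonnegative. Therefore $y_t=x_t-my_{t-1}\le x_t$ and $x_{t+1}=x_t-my_t\ge(1-m)x_t$.

(iii) Take $\Omega=\R\times[0,\infty)$ and $F(a,b)=(3a+4b,\,-4a+3b+7000)$, so that $\mu=3$, $L=5$ and $\eta=\frac1{20}$. From $x_0=(-12,349)$ the method produces $y_0=(-80,0)$, $x_1=(0,0)$, $y_1=(12,0)$ and $x_2=(-\frac95,0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sto}}\label{app:sto}

\begin{proof}
Keep the notation $x_t,y_t$ and let $\varepsilon_t:=d_t-F(y_t)$ for $t\ge-1$. Fix $u\in\Omega$ with $\|u-x_0\|\le R$, and for the moment place the origin at $u$. Inequalities \eqref{eq:a} and \eqref{eq:b} hold with $d_t,d_{t-1}$ in place of $F(y_t),F(y_{t-1})$. Adding them, and using nonexpansiveness and $2\eta^2L^2\le\frac14$, we get
\begin{align*}
\|x_{t+1}\|^2+\|y_t\|^2-(x_t+x_{t+1})^\top y_t+\eta\,d_t^\top y_t
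&\le\eta^2\|d_t-d_{t-1}\|^2\\
&\le\tfrac14\|y_t-y_{t-1}\|^2+2\eta^2\|\varepsilon_t-\varepsilon_{t-1}\|^2 .
\end{align*}
This is \eqref{eq:sum} for $s=1$ with two extra terms. Step \eqref{eq:line} with $\rho=1$ therefore gives, in the original coordinates,
\[
2\eta\,d_t^\top(y_t-u)\le W_t-W_{t+1}+4\eta^2\|\varepsilon_t-\varepsilon_{t-1}\|^2,
\qquad W_t:=\|x_t-u\|^2+\|x_t-y_{t-1}\|^2 .
\]
Both choices of $G$ are convex in their first argument. Both satisfy $G(y,u)\le F(y)^\top(y-u)$, by monotonicity or by convexity-concavity. Summing over $0\le t<T$ and using $W_0\le R^2$, we obtain
\[
G(\bar\omega_T,u)\le\frac{R^2}{2\eta T}+\frac{2\eta}{T}\sum_{t}\|\varepsilon_t-\varepsilon_{t-1}\|^2-\frac1T\sum_t\varepsilon_t^\top(y_t-x_0)+\frac RT\Big\|\sum_t\varepsilon_t\Big\| .
\]
The right-hand side does not involve $u$, so it bounds $\Err_R(\bar\omega_T)$.

The point $y_t$ is a function of the samples drawn before $\xi_t$, and is square integrable by induction. Given those samples, $\varepsilon_t$ has mean zero and second moment at most $\sigma^2$. Hence $\E[\varepsilon_t^\top(y_t-x_0)]=0$, $\E\|\varepsilon_t-\varepsilon_{t-1}\|^2\le2\sigma^2$ and $\E\|\sum_t\varepsilon_t\|\le\sigma\sqrt T$. It follows that
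\[
\E[\Err_R(\bar\omega_T)]\le\frac{R^2}{2\eta T}+4\eta\sigma^2+\frac{R\sigma}{\sqrt T}\le\frac{R^2}{\eta T}+\frac92\,\eta\sigma^2 ,
\]
where the last step uses $\frac{R\sigma}{\sqrt T}\le\frac{R^2}{2\eta T}+\frac{\eta\sigma^2}2$.
\end{proof}

\end{document}
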